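# Learning from Similarity-Confidence Data: A Tight Trade-off Between Pairs and Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity-confidence (Sconf) learning trains a binary classifier from unlabeled pairs, each annotated with the probability that its two members share a class. Its existing guarantees concern empirical risk minimizers and do not account for computation. We study the basic case of a linear Bayes classifier in $d$ dimensions, with an arbitrary marginal distribution and arbitrary label noise. For every $1\le k\le d$, we give an algorithm that reaches any fixed accuracy from $\tilde O(d^2/k)$ pairs in time $d^{O(k)}$, at every class prior. Conversely, with balanced classes, tests of degree $k$ in the confidences need $\tilde\Omega(d^2/k)$ pairs even to distinguish the confidences from coin flips. We also prove a statistical-query lower bound. In these models, efficient learning therefore needs quadratically many pairs, although nearly linearly many suffice statistically. The lower bounds also show that the known deterioration of Sconf learning near balanced class priors is a computational phenomenon.

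## 1 Introduction

Exact class labels are often expensive or sensitive. Weakly supervised learning replaces them with cheaper information, such as positive and unlabeled data, noisy labels, or pairwise similarities [2, 3, 5]. In *Sconf learning*, introduced by Cao et al. [1], the learner sees independent pairs of instances and, for each pair, the probability that the two labels agree.

How many pairs does it take to train a classifier in this way? Let $\Delta=|\pi_+-\pi_-|$ be the gap between the class priors. For a $d$-dimensional linear model, the bound of [1] asks for about $d/\Delta^2$ pairs, which diverges for balanced classes. Statistically, this divergence is avoidable: minimizing a pairwise risk needs only $\tilde O(d)$ pairs at every prior [4]. That minimization is nonconvex, however, so the cost for a learner with limited time remains unclear.

We show that the cost is governed by the relation

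$$
(\text{number of pairs})\times\log(\text{running time})\approx d^2 .
$$

The upper bound is an algorithm that works for every distribution. The lower bound is proved for polynomial tests, whose degree is the usual proxy for the logarithm of running time [13]. Our contributions are as follows.

- We construct a linear classification problem on which tests of degree $D$ need $\tilde\Omega(\min\{d^2/D,\ d/\Delta^2\})$ pairs, even with unlimited computation on the instances. We also give a statistical-query lower bound (Section 4).
- We give a learner that uses $\tilde O(d^2/k)$ pairs and time $d^{O(k)}$. It needs no margin, no distributional assumption and no class prior, and it tolerates random errors in the annotations (Section 5).
- We match the lower bound within its own model. The degree needed with $n$ pairs is $\tilde\Theta(d^2/n)$ throughout the range from $d$ to $d^2$, up to logarithmic factors (Section 6).

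The lower bounds are unconditional for the stated classes of algorithms. We do not claim them for all algorithms.

## 2 Related Work

We review similarity-based learning, computational trade-offs, and the tools that we build on.

Unbiased risk estimators were derived for similar and unlabeled data in [2], for similar and dissimilar data in [3], and for Sconf data in [1]. All divide by $\pi_+-\pi_-$. Bao et al. [4] removed this factor with a product-form objective. Bilinear similarity models [6] lead to convex problems with $d^2$ parameters. These last two approaches give the two endpoints of our upper bound for exact confidences. To our knowledge, neither the intermediate range nor a superlinear lower bound was known.

On the computational side, extra data can reduce training time in agnostic learning of halfspaces over sparse vectors [7], in sparse Gaussian models with corrupted labels [8], and for margin halfspaces with label noise [9]. Our hard problem has no noise, and with ordinary labels it is solved by linear programming from $\tilde O(d)$ examples. Smooth trade-offs between data and subexponential time are known for random constraint satisfaction [11]. Our hard problem resembles the two-local generators over large alphabets studied in [12]. The new point is to fit nearly $d$ variables, each with nearly $d$ possible values, into one halfspace of dimension $d$.

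The lower bounds use the standard low-degree and statistical-query arguments [13, 14, 15, 16]. The algorithm uses Forster's transform [17] in the algorithmic form of [18], and its key inequality is a variant of Forster's argument. Its updates follow matching pursuit [19], combined with a recalibration step in the spirit of [20].

## 3 Preliminaries

This section fixes the classification problem and the data. All proofs are in the appendices.

### 3.1 Linear Classification Problem

Let $(x,y)\in\mathbb R^d\times\{\pm1\}$ have an unknown distribution, with posterior $r_+(x)=p(y=+1\mid x)$. We assume that the Bayes classifier is linear and has no ties: for some $w$, almost surely,

$$
h(x):=\operatorname{sign}(2r_+(x)-1)=\operatorname{sign}(w^\top x)\in\{\pm1\}.
$$

A bias term can be included by adding a coordinate. For running times, instances are rational vectors of at most $B$ bits.

Exchanging the two classes does not change any similarity. We therefore measure the error of a classifier $g$ by

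$$
\operatorname{err}(g)=\min\{\Pr[g(x)\ne h(x)],\ \Pr[g(x)\ne-h(x)]\}.
$$

This bounds the excess 0-1 risk of the better of $g$ and $-g$.

### 3.2 Similarity-Confidence Data

The data are independent triples $(x_i,x_i',s_i)$. The two instances are independent draws from the marginal, and $s_i=p(y_i=y_i'\mid x_i,x_i')$. Since $2s_i-1=(2r_+(x_i)-1)(2r_+(x_i')-1)$, we have

$$
z_i:=\operatorname{sign}(2s_i-1)=h(x_i)h(x_i'). \tag{1}
$$

Thus confidence removes the label noise entirely. With ordinary noisy labels, approaching the Bayes risk in the same model is hard under a standard lattice assumption [10].

Equation (1) gives a simple baseline. Find a matrix $W$ with $z_ix_i^\top Wx_i'\ge1$ for all $i$ by linear programming, and predict $\operatorname{sign}(x^\top Wx_\circ)$ for a fixed random instance $x_\circ$. By the VC bound in dimension $d^2$, this uses $\tilde O(d^2)$ pairs.

We also allow noisy confidences. In that case the learner sees $\bar z_i$, which equals $z_i$ with probability $(1+\kappa)/2$ and $-z_i$ otherwise, independently of everything else. The parameter $\kappa\in(0,1]$ is known. Any distortion that leaves $s_i$ on the correct side of $1/2$ is covered by $\kappa=1$.

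## 4 Failure of Efficient Learning with Subquadratically Many Pairs

The baseline estimates $d^2$ numbers in order to learn $d$ of them. In this section we show that this loss is unavoidable for two broad classes of algorithms.

### 4.1 A Hard Family of Linear Classifiers

Let $d\ge8$ and $0\le\Delta\le1/2$. Let $r$ be the largest integer with $r2^{r-1}<d$, and put

$$
q=2^r,\qquad L=2\sum_{j=1}^q\frac1j,\qquad d_*=\frac{q}{12L}=\Omega\!\left(\frac d{\log^2d}\right).
$$

To draw an instance, choose $j$ uniformly from $[q]=\{1,\dots,q\}$ and independent signs $\sigma_0,\dots,\sigma_{d-1}$ with mean $\Delta$. The instance $x$ has coordinates

$$
x^{(a)}=\sigma_a\,4^{2aj},\qquad a=0,\dots,d-1. \tag{2}
$$

On these instances, a linear classifier can read a different sign for each $j$, provided that the position it reads moves monotonically.

**Lemma 1.** *For every nondecreasing $T:[q]\to\{0,\dots,d-1\}$, there is $w\in\mathbb R^d$ such that $\operatorname{sign}(w^\top x)=\sigma_{T(j)}$ on all instances (2).*

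Call this classifier $h_T$. We choose $T$ as a random walk whose steps occur at all scales. Let $\nu(j)$ be the largest power of two dividing $j$. Draw $\xi_j$ independently and uniformly from $\{0,\dots,\nu(j)-1\}$, and set

$$
T(j)=\xi_1+\dots+\xi_j .
$$

Then $T(q)\le\sum_j(\nu(j)-1)=rq/2<d$, so Lemma 1 applies. Although the walk has a short range, two copies of it rarely meet.

**Lemma 2.** *Let $T,T'$ be independent copies, and let $Z=|\{j\in[q]:T(j)=T'(j)\}|$. Then $(\mathbb E Z^l)^{1/l}\le6Ll$ for every integer $l\ge1$.*

Let the label be $y=h_T(x)$. Then $\pi_+-\pi_-=\Delta$, and the exact confidence is $s_i=(1+z_i)/2$. We use three distributions of the data:

- $\mathbb P_T$ is the law for a fixed $T$.
- $\mathbb P_1$ is the law when $T$ is drawn once and used for all pairs.
- $\mathbb P_0$ has the same instances, but the $z_i$ are signs of mean $\Delta^2$, independent of the instances and of each other.

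Learning is at least as hard as distinguishing $\mathbb P_1$ from $\mathbb P_0$. Indeed, if $\operatorname{err}(g)\le1/10$, then $z\,g(x)g(x')$ has mean at least $0.64$ under $\mathbb P_T$. Under $\mathbb P_0$ its mean is at most $1/4$ for every $g$. A constant number of validation pairs detects the difference.

### 4.2 Lower Bounds

A *test of degree $D$* is a polynomial of degree at most $D$ in $z_1,\dots,z_n$ whose coefficients are arbitrary functions of all $2n$ instances. This permits any feature map or reweighting computed from the instances, followed, for example, by traces of powers of a matrix that is linear in the confidences.

**Theorem 1.** *Suppose that*

$$
\alpha:=en\left(\frac{\Delta^2}{d_*}+\frac{D}{d_*^2}\right)<1 .
$$

*Then every test $F$ of degree $D$ on $n$ pairs satisfies*

$$
(\mathbb E_1F-\mathbb E_0F)^2\le\frac{\alpha}{1-\alpha}\operatorname{Var}_0(F).
$$

Separating the two means by even one standard deviation therefore requires

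$$
n=\Omega\!\left(\min\left\{\frac{d^2}{D\log^4d},\ \frac{d}{\Delta^2\log^2d}\right\}\right).
$$

The next result concerns learners directly. A *statistical-query learner* [15] adaptively asks for means of functions $\varphi(x,x',z)\in[-1,1]$. Each answer may be off by the tolerance $n^{-1/2}$, the accuracy that $n$ pairs provide.

**Theorem 2.** *Let $n\ge9$, and let $l\ge1$ be an integer with*

$$
n\left(\frac{\Delta^2l}{d_*}+\frac{l^2}{d_*^2}\right)\le\frac14 .
$$

*There is an oracle of tolerance $n^{-1/2}$ against which every learner making $N$ queries achieves $\operatorname{err}(g)\le1/10$ with probability at most $2(N+1)2^{-l}$. The probability is over $T$ and the learner's coins.*

For balanced classes and $n=d^{2-c}$, a learner thus needs $\exp(\tilde\Omega(d^{c/2}))$ queries. For $\Delta\ge d^{-1/2}$, both theorems require $\tilde\Omega(d/\Delta^2)$ pairs of efficient methods. This is the dependence on the class prior that appears in [1].

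## 5 Learning from Similarity-Confidence Data with a Time Budget

We now give an algorithm that attains the trade-off. It performs local search on an estimate of the squared risk, looking $k$ moves ahead.

Fix an integer $1\le k\le d$ and $0<\varepsilon\le1/40$. Put

$$
\gamma=\frac{k\varepsilon^3}{32d},
$$

and let $n$ be the smallest positive integer with

$$
n\ge\frac{C_1k\ln(4n)}{\kappa^2\gamma^2}, \tag{3}
$$

where $C_1$ is a sufficiently large absolute constant. The algorithm uses $2n$ pairs.

### 5.1 A Risk Estimator without the Class Prior

The first $n$ pairs are *training pairs*. From the other $n$ pairs we keep $2n-1$ instances, and call the first of these the *anchor* $x_\circ$. Together with the test point $x$, this gives a *pool* of $m=4n$ instances. We arrange the pool in a uniformly random order $v_1,\dots,v_m$. Training pair $i$ then occupies some positions $(u_i,u_i')$.

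Functions on the pool, including $h$, are viewed as vectors in $\mathbb R^m$. We write $\langle f,f'\rangle=\frac1m\sum_uf_uf'_u$ and $\|f\|^2=\langle f,f\rangle$. The squared risk of a score vector $\phi\in[-1,1]^m$, up to a global sign, is

$$
R(\phi)=\min_\pm\|\phi\pm h\|^2=1+\|\phi\|^2-2|\langle\phi,h\rangle| .
$$

We estimate it by

$$
\hat R(\phi)=1+\|\phi\|^2-2\sqrt{\max\{0,\hat Q(\phi,\phi)\}},
$$

where

$$
\hat Q(f,f')=\frac1{2\kappa n}\sum_{i=1}^n\bar z_i\big(f_{u_i}f'_{u_i'}+f'_{u_i}f_{u_i'}\big).
$$

Let $\mathcal E(f,f')=\hat Q(f,f')-\langle f,h\rangle\langle f',h\rangle$. This is a symmetric bilinear form.

**Lemma 3.** *Condition on $v_1,\dots,v_m$, and fix $f,f'\in[-2,2]^m$ and $t\ge1$. For an absolute constant $C$, with probability at least $1-e^{-t}$,*

$$
|\mathcal E(f,f')|\le\frac C\kappa\left(\|f\|\,\|f'\|\sqrt{\frac tn}+\frac tn\right).
$$

### 5.2 Local Search

We need a short list of moves that can be built from the instances alone and always contains a useful move. It comes from the following consequence of Forster's transform.

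**Lemma 4.** *Given nonzero rational vectors $(v_u)_{u\in U}$ in $\mathbb R^d$, with $U\ne\emptyset$, one can compute in polynomial time a nonempty $S\subseteq U$ and positive weights $(\omega_u)_{u\in S}$ with the following property. The orthogonal projection $P$ of $\mathbb R^S$ onto*

$$
\{(\omega_u\,\theta^\top v_u)_{u\in S}:\theta\in\mathbb R^d\}
$$

*satisfies $P_{uu}\le8d/|U|$ for all $u\in S$.*

For $\phi\in[-1,1]^m$, let $U=\{u:|\phi_u|\le1-\varepsilon\}$ be its set of undecided positions. There are three kinds of *moves* from $\phi$:

1. Stay at $\phi$.
2. Shrink to $(1-\varepsilon)\phi$.
3. If $|U|\ge\varepsilon m$, apply Lemma 4 to $U$. For some $u\in S$, add $\pm\frac{\varepsilon^2m}{8d}Pe_u$ to the coordinates in $S$, and clip the result to $[-1,1]$.

Here $e_u$ is a standard basis vector. There are at most $2m+2$ moves.

**Lemma 5.** *If $\|h-\phi\|^2>17\varepsilon$, some move decreases $\|h-\phi\|^2$ by at least $\varepsilon^3/(8d)$. The same holds with $-h$ in place of $h$.*

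The gain of a single move is too small to detect with fewer than about $d^2$ pairs. Combining $k$ moves multiplies the gain by $k$, and it multiplies the logarithm of the number of candidates by only $k$. Since the number of pairs needed scales as that logarithm divided by the squared gain, we save a factor of $k$. Accordingly, define

$$
\mathcal N(\phi)=\{\phi+2^{-l}(\psi-\phi):\ \psi\text{ is reachable from }\phi\text{ in }k\text{ moves},\ l\in[m]\}.
$$

This set contains $\phi$, lies in $[-1,1]^m$, and has at most $m(2m+2)^k\le m^{3k}$ elements.

**Lemma 6.** *If $\|h-\phi\|^2>18\varepsilon$, there is $\phi'\in\mathcal N(\phi)$ whose gain $G=\|h-\phi\|^2-\|h-\phi'\|^2$ satisfies*

$$
2\gamma\le G\le4\gamma,\qquad\|\phi'-\phi\|^2\le G .
$$

*The same holds with $-h$ in place of $h$.*

**Algorithm.** Start at $\phi_0=0$. For $j=1,\dots,J=\lceil2/\gamma\rceil$, let $\phi_j$ minimize $\hat R$ over $\mathcal N(\phi_{j-1})$, with a fixed rule for ties. Predict

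$$
g(x)=\operatorname{sign}\phi_J(x)\cdot\operatorname{sign}\phi_J(x_\circ),
$$

where $\phi_J(x)$ is the entry at the position of $x$, and a zero score counts as positive.

The random order is drawn once, so $g$ is a fixed function of $x$. Like a nearest-neighbor rule, it stores the data and does its computation at prediction time.

### 5.3 Estimation Error Bound

**Theorem 3.** *For every distribution as in Section 3.1, the algorithm uses*

$$
O\!\left(\frac{d^2}{k\,\kappa^2\varepsilon^6}\log\frac{d}{\kappa\varepsilon}\right)
$$

*pairs and satisfies $\mathbb E\operatorname{err}(g)\le81\varepsilon$. It computes $g(x)$ in time $(d/(\kappa\varepsilon))^{O(k)}\operatorname{poly}(B)$.*

For $k=1$, this is a polynomial-time learner with $\tilde O(d^2)$ pairs that, unlike the linear program, tolerates noisy confidences. For $k=d$, it reaches the statistical rate $\tilde O(d)$.

## 6 Optimality of the Trade-off

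Theorem 1 measures computation by degree, while Theorem 3 measures it by time. The first round of the algorithm also gives a polynomial test, so the two bounds can be compared in a single model.

**Theorem 4.** *For every $1\le k\le d$, there is a test $F$ of degree $O(k\log2d)$ on $O(d^2\log(2d)/k)$ pairs with the following property. Let $\mathbb E_1$ refer to exact Sconf data from any distribution as in Section 3.1. Let $\mathbb E_0$ refer to the same marginal with independent fair signs $z_i$. Then*

$$
\mathbb E_1F-\mathbb E_0F>d\sqrt{\operatorname{Var}_0(F)} .
$$

Together, Theorems 1 and 4 show that for balanced classes the worst-case degree needed with $n$ pairs is $d^2/n$, up to logarithmic factors.

## 7 Conclusion

For linear classification from Sconf data, we gave an algorithm with $\tilde O(d^2/k)$ pairs and time $d^{O(k)}$, and a matching lower bound for polynomial tests. For the efficient methods covered by our lower bounds, the cost grows at least as $d/\Delta^2$ when the classes approach balance, and levels off at $d^2$, up to logarithmic factors.

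The hard instances have polynomial bit length but very small margins, so the lower bounds do not address large-margin problems. We have also not optimized the dependence on $\varepsilon$, or determined the exact polynomial-time cost for strongly unbalanced classes.

## Appendix

### A Proof of Lemma 1

Let $N_b=|\{j\in[q]:T(j)<b\}|$, and set

$$
w^{(a)}=4^{-\sum_{b=1}^a(2N_b+1)} .
$$

For an instance with index $j$ and for $a\ge1$,

$$
\frac{|w^{(a)}x^{(a)}|}{|w^{(a-1)}x^{(a-1)}|}=4^{2(j-N_a)-1}.
$$

Since $T$ is nondecreasing, $j>N_a$ holds exactly when $a\le T(j)$. The ratio is therefore at least $4$ for $a\le T(j)$, and at most $1/4$ for $a>T(j)$. The terms of $w^\top x$ with $a\ne T(j)$ have total magnitude at most $2\sum_{i\ge1}4^{-i}=2/3$ times that of the term $a=T(j)$. That term has sign $\sigma_{T(j)}$. ∎

### B Proof of Lemma 2

Fix $0=j_0<j_1<\dots<j_l\le q$. The walks agree at $j_1,\dots,j_l$ exactly when their total increments agree on each interval $(j_{i-1},j_i]$. These $l$ events are independent.

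An interval of $b$ consecutive integers contains a multiple of $2^{\lfloor\log_2b\rfloor}$, and hence some $j$ with $\nu(j)>b/2$. Condition on all steps of both walks except $\xi_j$. At most one value of $\xi_j$ makes the increments agree, so they agree with probability at most $2/b$.

Summing over the interval lengths gives $\mathbb E\binom Zl\le L^l$. Consequently,

$$
\mathbb E\Big(1+\frac1{2L}\Big)^Z=\sum_{l\ge0}(2L)^{-l}\,\mathbb E\binom Zl\le2 .
$$

Since $L\ge2$, we have $e^{1/(3L)}\le1+1/(2L)$. Hence $\mathbb EZ^l\le2\,l!\,(3L)^l\le(6Ll)^l$. ∎

### C Proof of Theorem 1

For one pair, the likelihood ratio of $\mathbb P_T$ to $\mathbb P_0$ is

$$
\frac{1+z\,h_T(x)h_T(x')}{1+z\Delta^2}=1+\lambda_T,\qquad
\lambda_T=\frac{(z-\Delta^2)\,(h_T(x)h_T(x')-\Delta^2)}{1-\Delta^4}.
$$

For two walks, put $\rho=Z/q$. Averaging over $x$ gives $\mathbb E h_T=\Delta$ and $\mathbb E[h_Th_{T'}]=\Delta^2+(1-\Delta^2)\rho$. Therefore

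$$
\chi(T,T'):=\mathbb E_0[\lambda_T\lambda_{T'}]
=\frac{(\Delta^2+(1-\Delta^2)\rho)^2-\Delta^4}{1-\Delta^4}
=\frac{2\Delta^2\rho+(1-\Delta^2)\rho^2}{1+\Delta^2}.
$$

In particular, $0\le\chi\le2\Delta^2\rho+\rho^2$. Lemma 2 with exponents $l$ and $2l$, and Minkowski's inequality, give

$$
(\mathbb E\chi^l)^{1/l}\le\frac{\Delta^2l}{d_*}+\frac{l^2}{d_*^2}. \tag{4}
$$

For $I\subseteq[n]$, let $\Lambda_I$ be the average over $T$ of $\prod_{i\in I}\lambda_T(x_i,x_i',z_i)$. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ is $\sum_I\Lambda_I$.

Each $\Lambda_I$ is a function of the instances multiplied by $\prod_{i\in I}(z_i-\Delta^2)$. Under $\mathbb P_0$, these factors are centered, mutually independent, and independent of the instances. Thus the $\Lambda_I$ are pairwise orthogonal, and $\Lambda_I$ is orthogonal to $F$ whenever $|I|>D$. Also, $\mathbb E_0\Lambda_I^2=\mathbb E\chi^{|I|}$.

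By Cauchy–Schwarz, (4), and $\binom nl\le(en/l)^l$,

$$
(\mathbb E_1F-\mathbb E_0F)^2\le\operatorname{Var}_0(F)\sum_{l=1}^D\binom nl\mathbb E\chi^l\le\operatorname{Var}_0(F)\sum_{l=1}^D\alpha^l .
$$

Summing the geometric series proves the theorem. ∎

### D Proof of Theorem 2

Fix a query $\varphi$. Let $A$ be the set of walks with $\mathbb E_0[\varphi\lambda_T]>n^{-1/2}$. This expectation is the difference between the means of $\varphi$ under $\mathbb P_T$ and $\mathbb P_0$. Put $p=\Pr[T\in A]$. By Cauchy–Schwarz and Hölder's inequality,

$$
\frac{p^2}n\le\mathbb E\big[\mathbf 1_A(T)\mathbf 1_A(T')\chi(T,T')\big]\le p^{2-2/l}(\mathbb E\chi^l)^{1/l}.
$$

By (4) and the hypothesis, $p\le2^{-l}$. Applying this also to $-\varphi$ shows that $\mathbb E_0\varphi$ is a legal answer except with probability $2\cdot2^{-l}$.

Let the oracle answer $\mathbb E_0\varphi$ whenever this is legal, and the true mean otherwise. Fix the learner's coins and run it with the answers $\mathbb E_0\varphi$. This produces at most $N$ queries and a classifier $g$, none of which depends on $T$. Add the query $z\,g(x)g(x')$.

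Except with probability $2(N+1)2^{-l}$, all these answers are legal. In that case the actual run also outputs $g$, and

$$
(1-2\operatorname{err}(g))^2\le\Delta^2+n^{-1/2}\le\tfrac14+\tfrac13<0.64 .
$$

Hence $\operatorname{err}(g)>1/10$. ∎

### E Proof of Lemma 3

Here $C$ denotes absolute constants, which also absorb union bounds over a constant number of events. We use Bernstein's inequality for permutations [21, Chapter 4]. If $(c_{ij})$ is an $N\times N$ array with $|c_{ij}|\le K$, $\pi$ is a uniform permutation, and $t\ge1$, then with probability at least $1-e^{-t}$,

$$
\Big|\sum_ic_{i\pi(i)}-\frac1N\sum_{i,j}c_{ij}\Big|\le C\Big(\sqrt{\frac tN\sum_{i,j}c_{ij}^2}+Kt\Big). \tag{5}
$$

The pool consists of independent, identically distributed points. Given $v_1,\dots,v_m$, the assignment of their roles is therefore a uniform permutation.

We first claim that for fixed $p,p'\in[-4,4]^m$ with means $\bar p,\bar p'$, with probability at least $1-e^{-t}$,

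$$
\Big|\frac1n\sum_ip_{u_i}p'_{u_i'}-\bar p\,\bar p'\Big|\le C\Big(\|p\|\|p'\|\sqrt{t/n}+t/n\Big). \tag{6}
$$

Let $A=\{u_i\}$ and $A'=\{u_i'\}$, and let $\bar p_A,\bar p'_{A'}$ be the means over these sets. Given $A$ and $A'$, the matching between them is uniform. Moreover,

$$
\frac1n\sum_{u\in A,\,u'\in A'}(p_up'_{u'})^2\le16n\|p\|^2\|p'\|^2 .
$$

So (5) gives (6) with $\bar p_A\bar p'_{A'}$ in place of $\bar p\,\bar p'$.

Next, apply (5) to the $m\times m$ array $c_{iu}=\mathbf 1[i\le n]\,p_u$. This gives $|\bar p_A-\bar p|\le C(\|p\|\sqrt{t/n}+t/n)$, and likewise for $p'$. Finally,

$$
|\bar p_A\bar p'_{A'}-\bar p\,\bar p'|\le|\bar p_A-\bar p|\,|\bar p'_{A'}|+|\bar p|\,|\bar p'_{A'}-\bar p'| ,
$$

where $|\bar p'_{A'}|\le\min\{4,2\|p'\|\}$ and $|\bar p|\le\min\{4,\|p\|\}$. This proves (6).

Now write $\bar z_i/\kappa=h_{u_i}h_{u_i'}+\eta_i$. The first part is handled by (6), applied to the coordinatewise products $p=fh$ and $p'=f'h$.

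Given the positions, the $\eta_i$ are independent, centered, and bounded by $2/\kappa$. Hoeffding's inequality gives

$$
\Big|\frac1n\sum_i\eta_if_{u_i}f'_{u_i'}\Big|\le\frac C\kappa\sqrt{\frac tn\cdot\frac1n\sum_i(f_{u_i}f'_{u_i'})^2}. \tag{7}
$$

Apply (6) to the coordinatewise squares of $f$ and $f'$, whose norms are at most $2\|f\|$ and $2\|f'\|$. It shows that the average under the square root is at most $C(\|f\|^2\|f'\|^2+t/n)$. Hence (7) is bounded as the lemma requires. The second half of $\hat Q$ is treated by exchanging $f$ and $f'$. ∎

### F Proof of Lemma 4

We use the algorithmic Forster transform of [18]. Given nonzero rational vectors $(v_u)_{u\in U}$, it computes in polynomial time a subspace $V$ of some dimension $d'\ge1$ and an invertible linear map $A$ on $V$ such that $S=\{u:v_u\in V\}$ satisfies

$$
|S|\ge\frac{d'}d|U|,\qquad\frac1{|S|}\sum_{u\in S}\frac{(Av_u)(Av_u)^\top}{|Av_u|^2}\succeq\frac{I_V}{2d'} .
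$$

Here $|Av_u|$ is the Euclidean norm. Choose rational weights with $1/2\le\omega_u|Av_u|\le1$, and put $\tilde v_u=\omega_uAv_u$. Then $\Sigma=\sum_{u\in S}\tilde v_u\tilde v_u^\top\succeq|S|I_V/(8d')$. The map $A$ does not change the subspace onto which $P$ projects, so

$$
P_{uu}=\tilde v_u^\top\Sigma^{-1}\tilde v_u\le\frac{8d'}{|S|}\le\frac{8d}{|U|}. \qquad∎
$$

Any coins used by this routine are fixed independently of the data. The moves from a given $\phi$ then depend only on $v_1,\dots,v_m$.

### G Proof of Lemma 5

Suppose first that $|U|\ge\varepsilon m$. For $u\in S$, let $\zeta_u=\omega_uw^\top v_u\ne0$ and $b_u=h_u-\phi_u$. Then $P\zeta=\zeta$. Since $S\subseteq U$, each $b_u$ has the sign of $\zeta_u$ and magnitude at least $\varepsilon$. Thus

$$
\varepsilon\sum_u|\zeta_u|\le b^\top\zeta=(Pb)^\top\zeta\le\max_u|(Pb)_u|\sum_u|\zeta_u| .
$$

So some $u\in S$ has $|b^\top Pe_u|\ge\varepsilon$. The squared Euclidean norm of $Pe_u$ is $P_{uu}\le8d/(\varepsilon m)$. With $\tau=\varepsilon^2m/(8d)$ and the appropriate sign, adding $\pm\tau Pe_u$ decreases $\|h-\phi\|^2$ by at least

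$$
\frac1m\Big(2\tau\varepsilon-\tau^2\frac{8d}{\varepsilon m}\Big)=\frac{\varepsilon^3}{8d}.
$$

Clipping cannot increase the distance to $h$.

Now suppose that $|U|<\varepsilon m$. Let $W$ be the set of positions outside $U$ where $\phi$ and $h$ have opposite signs. Then

$$
17\varepsilon<\|h-\phi\|^2\le4\varepsilon+4|W|/m+\varepsilon^2,
$$

so $|W|>3\varepsilon m$. The product $\phi_u(h_u-\phi_u)$ is at most $1/4$ on $U$, at most $-1$ on $W$, and at most $\varepsilon$ elsewhere. Hence $\langle\phi,h-\phi\rangle\le-\varepsilon$. Shrinking changes $\|h-\phi\|^2$ by

$$
2\varepsilon\langle\phi,h-\phi\rangle+\varepsilon^2\|\phi\|^2\le-\varepsilon^2 .
$$

For $-h$, replace $w$ by $-w$. ∎

### H Proof of Lemma 6

Apply Lemma 5 up to $k$ times, staying put once the squared distance to $h$ is at most $17\varepsilon$. The resulting $\psi$ has gain at least $\min\{k\varepsilon^3/(8d),\varepsilon\}=4\gamma$.

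The gain of $\phi+\theta(\psi-\phi)$ is

$$
G(\theta)=\theta G(1)+\theta(1-\theta)\|\psi-\phi\|^2 .
$$

It follows that $G(1/2)\ge2\gamma$, that $G(\theta/2)\ge G(\theta)/2$, and that $G(2^{-m})\le8\cdot2^{-m}\le4\gamma$. Take the first $l\ge1$ with $G(2^{-l})\le4\gamma$. Then $G(2^{-l})\ge2\gamma$. For $\theta=2^{-l}\le1/2$, we also have $G(\theta)\ge\theta^2\|\psi-\phi\|^2$. ∎

### I Proof of Theorem 3

**Step 1: uniform concentration.** Condition on $v_1,\dots,v_m$. Let $\mathcal F_0=\{0\}$ and $\mathcal F_j=\bigcup_{\phi\in\mathcal F_{j-1}}\mathcal N(\phi)$. These sets do not depend on the roles of the points or on the confidences.

There are at most $m^{3kj}$ choices of $\phi\in\mathcal F_{j-1}$ and $\phi'\in\mathcal N(\phi)$. For each, apply Lemma 3 with $t=5kj\ln m$ to

$$
(f,f')\in\{(\phi,\phi),\ (\phi',\phi'),\ (\phi'-\phi,\phi'+\phi)\}.
$$

Put $\beta=10^{-4}$. If $C_1$ in (3) is large enough, then for all $j\ge1$ and all these choices,

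$$
|\mathcal E(f,f')|\le\beta\big(\|f\|\|f'\|\,\gamma\sqrt j+j\gamma^2\big), \tag{8}
$$

except with probability $\sum_j3m^{-2kj}\le1/m$. Assume (8) in Steps 2 and 3.

**Step 2: progress in one round.** Let $\phi=\phi_{j-1}$. We show that

$$
\hat R(\phi)\le1-(j-1)\gamma\ \text{ and }\ R(\phi)>18\varepsilon\quad\Longrightarrow\quad\hat R(\phi_j)\le1-j\gamma. \tag{9}
$$

Replace $h$ by $-h$ if necessary, so that $a:=\langle\phi,h\rangle\ge0$. Take $\phi'$ and $G$ from Lemma 6. Put $\delta=\phi'-\phi$ and $a'=\langle\phi',h\rangle$. Let $\hat a$ and $\hat a'$ be the square roots appearing in $\hat R(\phi)$ and $\hat R(\phi')$. Then

$$
\hat R(\phi)-\hat R(\phi')=G+2\Gamma,\qquad\Gamma:=(\hat a'-\hat a)-(a'-a).
$$

Since $G\ge2\gamma$ and $\phi_j$ minimizes $\hat R$ over $\mathcal N(\phi)$, it suffices to prove $|\Gamma|\le\gamma/2$.

If $j=1$, then $a=\hat a=0$, $a'>0$, and $\|\phi'\|^2\le4\gamma$. By (8),

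$$
|\Gamma|\le|\mathcal E(\phi',\phi')|^{1/2}\le\sqrt{5\beta}\,\gamma\le\gamma/2 .
$$

Let $j\ge2$, and put $M=\|\phi\|^2+j\gamma$. We have $\|\delta\|\le2\sqrt\gamma$, $\|\phi\|\le\sqrt M$, $\|\phi'\|\le3\sqrt M$, and $\gamma\le\gamma\sqrt j\le\sqrt{\gamma M}\le M$. Hence (8) gives

$$
|\mathcal E(\phi,\phi)|,\ |\mathcal E(\phi',\phi')|\le10\beta M\sqrt{\gamma M},\qquad|\mathcal E(\delta,\phi'+\phi)|\le9\beta\gamma M. \tag{10}
$$

The hypothesis on $\hat R(\phi)$ says that $2\hat a\ge\|\phi\|^2+(j-1)\gamma\ge M/2$. Thus $\hat a^2=a^2+\mathcal E(\phi,\phi)$, and

$$
|\hat a-a|\le|\mathcal E(\phi,\phi)|/\hat a\le40\beta\sqrt{\gamma M}.
$$

Next, $G\ge\|\delta\|^2$ and $\|\phi'\|^2+\|\delta\|^2\ge\|\phi\|^2/2$. Therefore

$$
2a'=2a-\|\phi\|^2+\|\phi'\|^2+G\ge2a-\tfrac12\|\phi\|^2\ge\tfrac12M-80\beta M\ge\tfrac14M .
$$

By (10), $a'^2>|\mathcal E(\phi',\phi')|$. So $\hat a'^2=a'^2+\mathcal E(\phi',\phi')$, and

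$$
|\hat a'-a'|\le|\mathcal E(\phi',\phi')|/a'\le80\beta\sqrt{\gamma M}.
$$

We also have

$$
|a'-a|=\big|\tfrac12(G+\|\delta\|^2)+\langle\delta,\phi\rangle\big|\le6\sqrt{\gamma M}.
$$

By symmetry and bilinearity, $\hat a'^2-\hat a^2=a'^2-a^2+\mathcal E(\delta,\phi'+\phi)$. Rearranging gives

$$
(\hat a'+\hat a)\,\Gamma=\mathcal E(\delta,\phi'+\phi)-(a'-a)\big[(\hat a'-a')+(\hat a-a)\big].
$$

The right side has magnitude at most $(9+720)\beta\gamma M$, while $\hat a'+\hat a\ge M/4$. Hence $|\Gamma|\le2916\beta\gamma\le\gamma/2$, which proves (9).

**Step 3: the final score.** Since $J\gamma\le3$ and $\gamma\le\varepsilon^3/32$, (8) gives $|\mathcal E(\phi_j,\phi_j)|\le\varepsilon/8$ for all $j\le J$.

Suppose that $R(\phi_j)$ or $\hat R(\phi_j)$ is at most $1/2$. Then $|\langle\phi_j,h\rangle|$ or its square-root estimate is at least $1/4$. Their squares differ by at most $\varepsilon/8$, so

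$$
|\hat R(\phi_j)-R(\phi_j)|\le\varepsilon. \tag{11}
$$

If $R(\phi_j)>18\varepsilon$ for all $j<J$, induction with (9) gives $\hat R(\phi_J)\le-1$. This contradicts (11), because $R\ge0$. Hence $R(\phi_j)\le18\varepsilon$ for some $j<J$. Since $\hat R$ never increases along the algorithm, two applications of (11) give $R(\phi_J)\le20\varepsilon$.

**Step 4: prediction.** Condition further on the training positions and the noise. This determines $\phi_J$ and whether (8) holds. If it holds, then $\operatorname{sign}\phi_J$ differs from one of $\pm h$ in at most $20\varepsilon m$ positions.

The positions of $x$ and of $x_\circ$ are each uniform among the $m/2$ remaining positions. Therefore

$$
\Pr[g(x)\ne h(x)h(x_\circ)]\le\frac1m+80\varepsilon\le81\varepsilon .
$$

The sign $h(x_\circ)$ does not depend on the test point, so $\mathbb E\operatorname{err}(g)\le81\varepsilon$.

The number of pairs follows from (3). The algorithm examines at most $Jm^{3k}$ candidates. Each is obtained by polynomially many moves, and takes time polynomial in $m$, $d$ and $B$. ∎

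### J Proof of Theorem 4

Take $\varepsilon=1/40$ and $\kappa=1$. Form the pool from all $4n$ instances of the $2n$ pairs. Let $D=2\lceil3k\ln m\rceil$, and define

$$
F=\sum_{\phi\in\mathcal N(0):\ \|\phi\|^2\le4\gamma}\hat Q(\phi,\phi)^D .
$$

This is a nonnegative test of degree $D$ with at most $m^{3k}$ summands.

For Sconf data, Lemma 6 at the starting point $0$ supplies a summand with $\langle\phi,h\rangle\ge\gamma$. On the event (8), it has $\hat Q(\phi,\phi)\ge\gamma^2-5\beta\gamma^2\ge\gamma^2/2$. Hence

$$
\mathbb E_1F\ge\tfrac12(\gamma^2/2)^D .
$$

For fair signs, condition on $v_1,\dots,v_m$. Each $\hat Q(\phi,\phi)$ is a sum of the form (7), with $\eta_i=z_i$. For every $t\ge1$, its magnitude is therefore at most $C(\gamma\sqrt{t/n}+t/n)$ with probability at least $1-e^{-t}$. Integrating this tail bounds its $L^{2D}$ norm by $C'(\gamma\sqrt{D/n}+D/n)$. This is at most $\gamma^2/8$ when $C_1$ is large enough. Minkowski's inequality gives

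$$
\sqrt{\mathbb E_0F^2}\le m^{3k}(\gamma^2/8)^D .
$$

The ratio of the two displayed bounds is $4^D/(2m^{3k})>d+1$. Both $\mathbb E_0F$ and $\sqrt{\operatorname{Var}_0(F)}$ are at most $\sqrt{\mathbb E_0F^2}$, so the claim follows. Averaging $F$ over the random order and any coins removes the auxiliary randomness. This preserves the degree and the means, and does not increase the variance. ∎
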